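\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Double Descent Is Carried by Interactions of Unbounded Order:\\
The Complete Variance Decomposition of Random Feature Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of a trained model has several sources. For random feature regression in the proportional limit, Adlam and Pennington treated the parameters, the inputs and the label noise as three blocks and computed the seven resulting variance terms. We compute the complete decomposition, in which every neuron, every input and every noise variable is a separate source. The variance due to interactions of $j$ neurons with $k$ samples is described by a killed Markov chain. The error, summed over all orders, is $O(\min(\text{width},\text{sample size})^{-1/2})$. The result allows nonlinear features, arbitrary targets with six moments, and inhomogeneous data, and its proof uses no Gaussian equivalence. For Gaussian inputs, at every polynomial scaling of width and sample size, all terms are Taylor coefficients of one rational function. Its values at the corners of the unit cube give back the theorem of Adlam and Pennington. We find that no fixed order of interaction diverges at the interpolation threshold. The peak is made of interactions whose order grows like the test error and has an exponential limit law. Consequently, redrawing a vanishing fraction of the neurons decorrelates the errors, and we identify the critical fraction.
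\end{abstract}

\section{Introduction}

Models that are just large enough to fit their training data often generalize worse than both smaller and larger ones. This pattern, called double descent \cite{belkin}, already occurs in random feature regression, where the test error can be computed exactly \cite{mm}. To explain the peak, Adlam and Pennington \cite{ap} applied the analysis of variance (ANOVA) to three sources of randomness: the parameters $P$, the inputs $X$ and the label noise $\e$. Their main theorem gives the limits of the bias and of the seven variance terms, for Gaussian inputs and a linear teacher, when dimension, width and sample size are proportional. Only the interaction terms $V_{PX}$ and $V_{PX\e}$ diverge.

Each of these three sources consists of many independent variables. The term $V_{PX}$ therefore merges the interaction of one neuron with one sample and the interaction of a thousand neurons with a thousand samples. The two behave very differently. Replacing one percent of the neurons barely affects the first and almost completely resamples the second. A three-block decomposition cannot tell which kind produces the peak, and it cannot predict the error of an ensemble whose members share some of their neurons.

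In this work we resolve the variance down to the individual variables. The method is a recursion on the order of interaction. It works at finite size and also removes the restrictions to proportional scaling, linear teachers and isotropic data.

\subsection{Related Work}

The closest work is \cite{ap}. Lin and Dobriban \cite{ld} independently computed the three-block decomposition for linear networks with orthogonal weights, and d'Ascoli et al.\ \cite{dascoli} computed a sequential version by the replica method. The most general three-block formulas we know are those of Atanasov, Zavatone-Veth and Pehlevan \cite{azp}. They allow structured covariates, and they treat nonlinear features through free probability and Gaussian equivalence. None of these works separates the orders of interaction.

More is known about the total test error. Hu, Lu and Misiakiewicz \cite{hlm} found its limit on the sphere at all polynomial scalings, for targets with randomized high-frequency coefficients. Defilippis, Loureiro and Misiakiewicz \cite{dlm} gave a nonasymptotic formula, which equals the sum of all the coefficients in our Thm.~\ref{thm:closed}. Their bound is multiplicative and permits smaller ridges than ours. It assumes a Hanson--Wright type inequality for the eigenfunctions which, as they note, excludes many nonlinear models.

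Covariances between linear predictors fitted on overlapping subsets appear in the study of bagging \cite{lejeune,patil}, and ensembles of independent random feature models are treated in \cite{loureiro}. Demyanenko et al.\ \cite{twin} found by the replica method that a mean interaction order peaks at the interpolation threshold. Their decomposition is over the coordinates of the test input, whereas ours is over the randomness of training. The link between high orders and sensitivity to resampling comes from the theory of noise sensitivity \cite{bks,odonnell}.

Our proofs, given in the Supplementary Material (SM), borrow four ideas. Splitting the features into a hypercontractive part and a remainder follows \cite{mmm}. The a priori bound uses the small-ball method \cite{km}. The fixed-point argument is a version of the contraction argument of Louart and Couillet \cite{lc}. Finally, the exchange of derivatives in Prop.~\ref{prop:rec} is a discrete analogue of the Skorokhod isometry in Malliavin calculus.

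\subsection{Our Contributions}
\begin{enumerate}
\item We compute the variance at every order of interaction for a general class of random feature models, with a finite-size bound on the sum of all errors.
\item We obtain a closed form for the model of \cite{ap}, valid at all polynomial scalings and for general targets. It contains \cite[Thm.~1]{ap} as a special case.
\item We show that each order stays bounded at the interpolation threshold, and we find the limit law of the orders that make up the peak.
\item We determine how many neurons the members of an ensemble may share before ensembling stops reducing the peak.
\end{enumerate}

\section{The Complete Bias-Variance Decomposition}

Let a predictor $\hat y$ of a target $f$ depend on independent neurons $w_1,\dots,w_{n_1}$, inputs $x_1,\dots,x_m$ and noise variables $\e_1,\dots,\e_m$. Write $\E_i$ for the expectation over the $i$th of these variables. The Hoeffding decomposition \cite{es,odonnell} is the orthogonal expansion
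\[
\hat y-f=\sum_I(\hat y-f)_I,\qquad (\hat y-f)_I:=\prod_{i\in I}(1-\E_i)\prod_{i\notin I}\E_i\,(\hat y-f),
\]
where $I$ runs over all sets of variables. With $x$ a test point, define
\[
V_{jkl}:=\sum_{I\text{ has $j$ neurons, $k$ inputs, $l$ noise variables}}\E_x\E\,(\hat y-f)_I(x)^2 .
\]
Then $V_{000}$ is the bias, and the sum of all terms is $E_{\rm test}:=\E_x\E(\hat y(x)-f(x))^2$. We call $j+k$ the \emph{order}. Our predictors are linear in the labels, so only $l\in\{0,1\}$ occurs. The terms of \cite{ap} record only which indices are nonzero. For example, $V_{PX}=\sum_{j,k\ge1}V_{jk0}$.

The generating function has a direct meaning. Keep each neuron, input and noise variable independently with probability $t_P$, $t_X$ and $t_\e$ respectively, redraw the others, and let $\hat y^t$ be the retrained predictor. A component contributes to the covariance only if all its variables are kept. Hence
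\begin{equation}\label{eq:gen}
V(t_P,t_X,t_\e):=\sum_{j,k,l}V_{jkl}\,t_P^jt_X^kt_\e^l=\E_x\E\big[(\hat y-f)(x)\,(\hat y^t-f)(x)\big].
\end{equation}
Knowing the three-block decomposition is equivalent to knowing $V$ on $\{0,1\}^3$.

\section{Variance Decomposition for Random Feature Regression}

\paragraph{Problem setup and notation.}
Neurons and inputs are drawn from arbitrary probability spaces $(\mathcal W,\pi_P)$ and $(\mathcal X,\pi_X)$. The labels are $y_i=f(x_i)+\e_i$, where the noise is iid, independent of everything else, centered, and of variance $\sigma_\e^2$. We assume $R:=\|f\|_6+\|\e\|_6<\infty$. Given a measurable feature map $F$ and $\lambda>0$, let
\[
\hat y(x)=\sum_{a=1}^{n_1}c_aF(w_a,x),\qquad\text{where $c$ minimizes }\ \sum_{i=1}^m(y_i-\hat y(x_i))^2+\lambda|c|^2 .
\]
Put $M=m+n_1$ and $N=\min(m,n_1)$, and assume $N\ge4$. Let $(\Phi h)(w)=\E_xF(w,x)h(x)$, and let $\Sigma=\Phi^*\Phi$ be the population kernel operator. Write $\tilde F$ and $\tilde\Phi$ for $F$ and $\Phi$ multiplied by $\sqrt{M/\lambda}$.

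\begin{assumption}\label{ass}
For some $\Lambda\ge2$ the following hold, both as stated and with the roles of neurons and inputs exchanged.
\begin{enumerate}
\item[(a)] $\|\tilde F(w,\cdot)\|_{60}\le\Lambda$ for every $w$.
\item[(b)] There is a finite-dimensional space $\mathcal H\subset L^2(\pi_X)$ such that $\|h\|_{60}\le\Lambda\|h\|_2$ for $h\in\mathcal H$, and $\|\tilde\Phi h\|_2\le\Lambda M^{-30}\|h\|_2$ for $h\perp\mathcal H$.
\end{enumerate}
\end{assumption}

The dimension of $\mathcal H$ is unrestricted, and the exponents are not optimized. In examples, $\mathcal H$ consists of polynomials of a large fixed degree. One example is any bounded activation with Gaussian weights and inputs from a mixture of anisotropic Gaussians (Sec.~\ref{sm:gauss}).

\subsection{Main Result: The Variance at Every Order}

We treat neurons and samples as points of one space $\mathcal Z=\mathcal W\sqcup(\mathcal X\times\mathbb R)$. A neuron $w$ has type $P$. A sample $(x,\e)$ has type $D$ and law $\pi_D$. Let $\one_P,\one_D$ be the indicators of the types, and set
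\[
\nu=n_1\one_P+m\one_D,\qquad \mu=n_1\pi_P+m\pi_D .
\]
Define an antisymmetric kernel by $J((x,\e),w)=-J(w,(x,\e))=\lambda^{-1/2}F(w,x)$, with $J=0$ between points of equal type. Let $\cJ$ be its integral operator on $L^2(\mu)$, and let $J_z=J(\cdot,z)$. For a measurable $s:\mathcal Z\to(0,1]$ bounded away from zero, acting by multiplication, put
\begin{gather*}
\cR_s=(1+\cJ s)^{-1},\qquad \Gamma_s(\cdot,z)=\cR_sJ_z,\qquad Q_s(z)=\int\Gamma_s(z',z)^2s(z')\,\mu(dz'),\\
(\cT_sg)(z)=s(z)\int\Gamma_s(z',z)^2s(z')g(z')\,\mu(dz').
\end{gather*}

\begin{lemma}\label{lem:fp}
Under Assumption~\ref{ass}(a), exactly one such function $s$ satisfies $1/s=1+Q_s$. It obeys $s\ge(1+\Lambda^2)^{-1}$.
\end{lemma}

For this $s$ we have $\cT_s1=1-s$. Thus $\cT_s$ is the transition operator of a Markov chain on neurons and samples that is killed at $z$ with probability $s(z)$. The theorem says that interactions of $j$ neurons with $k$ samples correspond to paths that visit $j$ neurons and $k$ samples.

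\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $s$ be as in Lemma~\ref{lem:fp}. Put $\bar f=\cR_s(f\one_D)$ and $t=t_P\one_P+t_X\one_D$. Let $v_{jkl}$ be the coefficient of $t_P^jt_X^kt_\e^l$ in
\begin{equation}\label{eq:main}
v(t_P,t_X,t_\e)=\frac1m\Big\langle s\big(\bar f^{\,2}+t_\e\sigma_\e^2\one_D\big),\ (1-t\cT_s)^{-1}\frac{\one_D}{s}\Big\rangle_{L^2(\mu)}-t_\e\sigma_\e^2 .
\end{equation}
Then, for an absolute constant $C$,
\[
\sum_{j,k,l}|V_{jkl}-v_{jkl}|\le\frac{\Lambda^CR^2}{\sqrt N}.
\]
\end{theorem}

If all points of a type have similar leverage, the chain reduces to two states. Let $d_i=\tr\Sigma^i(\Sigma+\kappa)^{-i}$ for $i=1,2$, where $\kappa>0$ solves
\begin{equation}\label{eq:kappa}
\lambda=\kappa\,(m-d_1)(n_1-d_1),\qquad d_1<N .
\end{equation}
The solution exists and is unique, since the right side increases from $0$ to $\infty$ on the range where $d_1<N$. Set
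\[
a=d_2,\qquad b=d_1-d_2,\qquad B=\kappa^2\ip{f,(\Sigma+\kappa)^{-2}f},\qquad B'=\kappa\ip{f,\Sigma(\Sigma+\kappa)^{-2}f},
\]
with inner products in $L^2(\pi_X)$. The leverages of a neuron are $\ell_i(w)=\ip{F(w,\cdot),\Sigma^{i-1}(\Sigma+\kappa)^{-i}F(w,\cdot)}$. Those of a sample are defined in the same way from $F(\cdot,x)$ and $\Phi\Phi^*$. On either type, $\ell_i$ has mean $d_i$.

\begin{theorem}\label{thm:closed}
Let Assumption~\ref{ass} hold, and suppose $|\ell_i-d_i|\le\delta\nu$ on $\mathcal Z$ for $i=1,2$. Let $\bar v_{jkl}$ be the coefficients of
\begin{equation}\label{eq:closed}
\bar v(t_P,t_X,t_\e)=\frac{(B+t_\e\sigma_\e^2)(1-a\theta_P)+B'b\,\theta_P}{(1-a\theta_X)(1-a\theta_P)-b^2\theta_X\theta_P}-t_\e\sigma_\e^2,
\qquad \theta_P=\frac{t_P}{n_1},\quad\theta_X=\frac{t_X}m .
\end{equation}
Then $\sum_{j,k,l}|V_{jkl}-\bar v_{jkl}|\le\Lambda^CR^2(N^{-1/2}+\delta)$.
\end{theorem}

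\subsection{Gaussian Inputs at Every Polynomial Scaling}

In the \emph{Gaussian model}, $w,x\sim\mathcal N(0,I_{n_0})$, $F(w,x)=\sigma(w^\top x/\sqrt{n_0})$ and $\lambda=\gamma n_1$. This is the model of \cite{ap} with kernel ridge $\gamma$. We take $\sigma$ fixed and locally Lipschitz, with a derivative of at most polynomial growth.

\begin{corollary}\label{cor:gauss}
In the Gaussian model with $M\le n_0^p$, for every target $f$ and every $\lambda>0$,
\[
\sum_{j,k,l}|V_{jkl}-\bar v_{jkl}|\le C_{\sigma,p}\Big(1+\frac M\lambda\Big)^CR^2\Big(\frac1{\sqrt N}+\frac{\log n_0}{\sqrt{n_0}}\Big).
\]
\end{corollary}

To compare with \cite{ap}, let $\sigma_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Let $N_q\sim n_0^q/q!$ be the dimension of the spherical harmonics of degree $q$.

\begin{corollary}\label{cor:limit}
In the Gaussian model, fix $q\ge1$, $\gamma>0$ and the noise law. Let $n_0\to\infty$ with $N_q/m\to\phi$ and $N_q/n_1\to\psi$ in $(0,\infty)$. Let $f$ be a homogeneous harmonic polynomial of degree $q$ with $\|f\|_2=1$. Put $\zeta=\sigma_q^2$ and $\eta=\sum_{k\ge q}\sigma_k^2$, and assume $\zeta>0$. Define $\bar\kappa>0$ by
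\[
\vartheta=\frac\zeta{\zeta+\bar\kappa},\qquad\bar d=\vartheta+\frac{\eta-\zeta}{\bar\kappa},\qquad\gamma\phi=\bar\kappa(1-\phi\bar d)(1-\psi\bar d),\qquad\max(\phi,\psi)\,\bar d<1 .
\]
Then $(V_{jkl})$ converges in $\ell^1$ to the coefficients of \eqref{eq:closed} with
\[
a=\vartheta^2,\quad b=\bar d-\vartheta^2,\quad B=(1-\vartheta)^2,\quad B'=\vartheta(1-\vartheta),\quad\theta_X=\phi t_X,\quad\theta_P=\psi t_P .
\]
For $q=1$ and centered $\sigma$, the values on $\{0,1\}^3$ give the eight formulas of \cite[Thm.~1]{ap}.
\end{corollary}

\section{Order-by-Order Analysis of Double Descent}

Two quantities govern the peak:
\[
A:=B+B'+\sigma_\e^2=\kappa\ip{f,(\Sigma+\kappa)^{-1}f}+\sigma_\e^2\le\E y^2,\qquad
\omega:=\Big(1-\frac{d_1}m\Big)+\Big(1-\frac{d_1}{n_1}\Big).
\]
The first measures the part of the labels that is not learned. The second is the sum of the two killing probabilities.

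\subsection{Fixed Orders: Nothing Diverges}

\begin{corollary}\label{cor:flat}
For all $m,n_1,\lambda$ and every $r\ge0$, we have $\sum_{j+k=r}\sum_l\bar v_{jkl}\le A$.
\end{corollary}

The bound is uniform in the ridge and holds at $m=n_1$. So although $V_{PX}$ and $V_{PX\e}$ diverge in the ridgeless limit, none of their constituent terms does. A large test error must be spread over many orders.

\subsection{Growing Orders: An Exponential Law}

\begin{corollary}\label{cor:peak}
For each $p\ge1$ there is $c>0$ with the following property. Consider the Gaussian model with nonpolynomial $\sigma$. Let $n_0\to\infty$ with $n_0^{1/p}\le N\le M\le n_0^p$, with $R$ bounded and $A$ bounded away from zero. Suppose that $m/n_1\to1$, $\gamma\to0$ and $\gamma\ge n_0^{-c}$. Then $\omega\asymp|1-m/n_1|+\sqrt\gamma$, and whenever $t_P,t_X\to1$ in $[0,1]$,
\begin{equation}\label{eq:peak}
V(t_P,t_X,1)=\frac{(1+o(1))\,A}{\omega+(1-t_P)+(1-t_X)} .
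\end{equation}
In particular $E_{\rm test}\sim A/\omega$. If $(j,k,l)$ is drawn with probability $V_{jkl}/E_{\rm test}$, then $(\omega j,\omega k)$ converges in law to $(\xi,\xi)$, where $\xi$ is exponential with mean one.
\end{corollary}

A typical contribution to the peak thus involves asymptotically equal numbers of neurons and samples, and that number is of order $E_{\rm test}/A$. The statement concerns the finite model, with ridge and dimension varying together.

\section{Ensemble Learning}

Consider $K$ predictors trained on one dataset. Each neuron position is shared by all members with probability $t_P$. Otherwise it is filled independently for each member. By \eqref{eq:gen}, the averaged predictor has test error
\[
E_K=\frac1KV(1,1,1)+\Big(1-\frac1K\Big)V(t_P,1,1).
\]
Our theorems evaluate this uniformly in $K$ and $t_P$, while the three-block terms determine only the cases $t_P\in\{0,1\}$. In the setting of Corollary~\ref{cor:peak}, for $t_P\to1$,
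\[
\frac{E_K}{E_{\rm test}}=\frac1K+\Big(1-\frac1K\Big)\frac{\omega}{\omega+1-t_P}+o(1).
\]
The critical fraction of unshared neurons is therefore $\omega$. If $1-t_P\ll\omega$, ensembling has no effect to leading order. If $1-t_P\gg\omega$, an ensemble of fixed size gains the full factor $K$, even though its members share almost all their neurons. At $m=n_1$ the critical fraction is of order $\sqrt\gamma$.

\section{Conclusion}

We computed the variance of random feature regression at every order of interaction. The orders count the steps of a killed Markov chain, and the peak of double descent appears when the killing probability tends to zero.

Our error bounds are additive and polynomial in $M/\lambda$. They allow this ratio to grow like a small power of the problem size, but they do not cover an exactly vanishing ridge. We have also not treated the neural tangent kernel, which appears in the supplement of \cite{ap}.

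\begin{thebibliography}{99}\small
\bibitem{ap} B. Adlam and J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. \emph{NeurIPS}, 2020. arXiv:2011.03321.
\bibitem{azp} A. Atanasov, J. Zavatone-Veth and C. Pehlevan. Scaling and renormalization in high-dimensional regression. arXiv:2405.00592.
\bibitem{belkin} M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias-variance trade-off. \emph{PNAS}, 2019.
\bibitem{bks} I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 1999.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{dascoli} S. d'Ascoli, M. Refinetti, G. Biroli and F. Krzakala. Double trouble in double descent: bias and variance(s) in the lazy regime. \emph{ICML}, 2020.
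\bibitem{dlm} L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
\bibitem{twin} E. Demyanenko, C. Feinauer, E. Malatesta and L. Saglietti. The twin peaks of learning neural networks. arXiv:2401.12610.
\bibitem{es} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 1981.
\bibitem{hlm} H. Hu, Y. M. Lu and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
\bibitem{km} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{IMRN}, 2015.
\bibitem{lejeune} D. LeJeune, H. Javadi and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. \emph{AISTATS}, 2020.
\bibitem{ld} L. Lin and E. Dobriban. What causes the test error? Going beyond bias-variance via ANOVA. \emph{JMLR}, 2021.
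\bibitem{lc} C. Louart and R. Couillet. Spectral properties of sample covariance matrices arising from random matrices with independent non identically distributed columns. Preprint, 2021. See also arXiv:2010.09877.
\bibitem{loureiro} B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro and F. Krzakala. Fluctuations, bias, variance \& ensemble of learners. arXiv:2201.13383.
\bibitem{mmm} S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{mm} S. Mei and A. Montanari. The generalization error of random features regression. \emph{Comm. Pure Appl. Math.}, 2022.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\bibitem{patil} P. Patil, J.-H. Du and A. K. Kuchibhotla. Bagging in overparameterized learning. arXiv:2210.11445.
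\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\begin{center}\Large Supplementary Material\end{center}

In Secs.~\ref{sm:fp}--\ref{sm:closed}, the symbols $\lesssim$ and $O(\cdot)$ hide a factor $\Lambda^C$ with $C$ absolute. For functions on $\mathcal Z$, unmarked norms and inner products are those of $L^2(\mu)$. We write $\nu_P=n_1$ and $\nu_D=m$. For a possibly random function $h$ on $\mathcal Z$, let
\[
\nm h_q=\max_{\tau\in\{P,D\}}\nu_\tau^{1/2}\Big(\E\int|h|^q\,d\pi_\tau\Big)^{1/q},\qquad\text{so that}\quad\nm h_2^2\le\E\|h\|^2\le2\nm h_2^2 .
\]
Assumption~\ref{ass}(a) gives $\|J_z\|\le\nm{J_z}_{60}\le\Lambda$ for all $z$.

\section{The self-consistent equation}\label{sm:fp}

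Call a measurable function on $\mathcal Z$ \emph{admissible} if it takes values in $[(4\Lambda^2)^{-1},1]$ and does not depend on the noise coordinate. From now on $s_*$ denotes the solution in Lemma~\ref{lem:fp}, and $s$ is a general function.

The operator $\mathcal A=s^{1/2}\cJ s^{1/2}$ is skew-adjoint, so $(1+\mathcal A)^{-1}$ and $(1+\mathcal A)^{-1}\mathcal A$ are contractions. We have $\cR_s=s^{-1/2}(1+\mathcal A)^{-1}s^{1/2}$. The integral operator with kernel $\Gamma_s$ is $\Gamma_s=\cR_s\cJ=s^{-1/2}(1+\mathcal A)^{-1}\mathcal As^{-1/2}$. For admissible $s$ this gives
\begin{equation}\label{s:op}
\|\cR_s\|_{\rm op}+\|\Gamma_s\|_{\rm op}+\sup_z\|\Gamma_s(\cdot,z)\|\lesssim1 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Let $h=\cR_sJ_z$. Skew-adjointness gives $\ip{J_z,sh}=\ip{h+\cJ sh,sh}=\ip{h,sh}$. Moreover $sh=(s^{-1}+\cJ)^{-1}J_z$ and $(s^{-1}+\cJ)s(s^{-1}-\cJ)=s^{-1}+\cJ^*s\cJ$. Hence
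\begin{equation}\label{s:Q}
Q_s(z)=\ip{J_z,s\cR_sJ_z}=\ip{J_z,(s^{-1}+\cJ^*s\cJ)^{-1}J_z}\in[0,\Lambda^2].
\end{equation}
In particular, every solution is admissible and at least $(1+\Lambda^2)^{-1}$.

Suppose $\|\log s-\log s'\|_\infty\le r$. Inversion reverses the operator order, so \eqref{s:Q} gives $\exp(-r)Q_{s'}\le Q_s\le\exp(r)Q_{s'}$. The derivative of $\log(1+Q)$ with respect to $\log Q$ is at most $\Lambda^2/(1+\Lambda^2)$ for $Q\le\Lambda^2$. Thus $s\mapsto1/(1+Q_s)$ contracts the complete metric $\|\log s-\log s'\|_\infty$ on admissible functions by this factor. Banach's theorem completes the proof.
\end{proof}

The contraction also shows that every admissible $s$ satisfies
\begin{equation}\label{s:stab}
\|s-s_*\|_\infty\lesssim\|1/s-1-Q_s\|_\infty .
\end{equation}

\section{Leave-one-out estimates}

\subsection{Exact identities}

List the neurons and samples as independent \emph{sites} $z_1,\dots,z_M$. Site $i$ has type $\tau_i$, and $\nu_i=\nu_{\tau_i}$. From now on $\E_i$ integrates over $z_i$, and $\nabla_i=1-\E_i$.

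Let $S$ be a set of at most two deleted sites, and let $\mathbf J=(J(z_i,z_j))_{i,j\notin S}$, a skew-symmetric matrix. For a function $u$ on $\mathcal Z$, called the \emph{source}, define its \emph{field} $e^S$ by
\[
r^S=(1+\mathbf J)^{-1}(u(z_i))_{i\notin S},\qquad e^S=u-\sum_{j\notin S}r^S_jJ_{z_j}.
\]
Then $e^S(z_j)=r_j^S$ for $j\notin S$. We omit $S$ when it is empty. For $u=(f+\e)\one_D$, the equations for $r$ are the normal equations of ridge regression, with $c_a=r_a/\sqrt\lambda$ at the neurons. In that case $e(x,\e)=f(x)+\e-\hat y(x)$.

Let $\Gamma^S(\cdot,z)$ be the field of the source $J_z$. For this source, $\Gamma^S(z,z)=\sum_jJ_z(z_j)r^S_j=|r^S|^2$. Therefore
\[
G^S(z):=(1+\Gamma^S(z,z))^{-1}\in(0,1].
\]
With $\chi=\one_D-\one_P$ we have $J(z',z)=\chi(z)\chi(z')J(z,z')$. This symmetry passes to $(1+\mathbf J)^{-1}$ and then to $\Gamma^S$, so $|\Gamma^S(z',z)|=|\Gamma^S(z,z')|$.

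Let $j\notin S$ and $S'=S\cup\{j\}$. Then $e^S$ is the field of the source $u-r_j^SJ_{z_j}$ with $S'$ deleted. Linearity, followed by evaluation at $z_j$, gives
\begin{equation}\label{s:ins}
e^S=e^{S'}-r^S_j\,\Gamma^{S'}(\cdot,z_j),\qquad r_j^S=G^{S'}(z_j)\,e^{S'}(z_j).
\end{equation}

\subsection{Moment bounds}

\begin{lemma}\label{lem:smooth}
For $|S|\le2$ there is a random variable $\Theta$ with $\|\Theta\|_{30}\lesssim1$ such that, for both types $\tau$ and all vectors $r$,
\[
\nu_\tau^{1/2}\Big\|\sum_{j\notin S}r_jJ_{z_j}\Big\|_{L^{30}(\pi_\tau)}\le\Theta\,|(1+\mathbf J)r| .
\]
\end{lemma}

\begin{proof}
By symmetry take $\tau=D$. Let $c$ collect the neuron coordinates of $r$, and put $h_c=\sqrt{m/M}\sum_ac_a\tilde F(w_a,\cdot)$. The left side is $\|h_c\|_{30}$. Also
\[
|(1+\mathbf J)r|^2=|r|^2+|\mathbf Jr|^2\ge|c|^2+m^{-1}\sum_ih_c(x_i)^2,
\]
where the sum is over the $m'\ge m/2$ remaining samples. We always have $\|h_c\|_{30}\le\Lambda\sqrt m\,|c|$. It is therefore enough to obtain $\Theta\lesssim1$ outside an event of probability $O(m^{-15})$.

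\emph{Step 1: comparison of norms.} Let $\varphi_a$ be the projection of $\tilde F(w_a,\cdot)$ onto $\mathcal H^\perp$. Then $\|\varphi_a\|_{60}\le\Lambda+\Lambda^2$. Expand $\E_x(\sum_ac_a\varphi_a)^{30}$ over tuples $(a_1,\dots,a_{30})$. Tuples in which every index is repeated contribute $O(|c|^{30})$, since $\sum_a|c_a|^k\le|c|^k$ for $k\ge2$. By Cauchy--Schwarz, the other tuples contribute at most $Z|c|^{30}$, where $Z^2$ is the sum of $(\E_x\varphi_{a_1}\cdots\varphi_{a_{30}})^2$ over them.

Suppose $a_1$ is not repeated. The product $h$ of the other $29$ factors is independent of $w_{a_1}$ and has $\|h\|_2\lesssim1$. If $h^\perp$ is its projection onto $\mathcal H^\perp$, then $\E_x\varphi_{a_1}h=(\tilde\Phi h^\perp)(w_{a_1})$. This has second moment $O(M^{-60})$ by Assumption~\ref{ass}(b). So $\E Z^2\lesssim M^{-30}$, and $Z\le1$ outside an event of probability $O(M^{-30})$. Adding the component in $\mathcal H$, we find on $\{Z\le1\}$ that
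\begin{equation}\label{s:hyp}
\|h_c\|_{30}\le L(\|h_c\|_2+|c|)\quad\text{for all }c,
\end{equation}
where $L$ is deterministic and $1\le L\lesssim1$.

\emph{Step 2: small-ball argument.} Fix neurons satisfying \eqref{s:hyp}. Put $\alpha=(2L)^{-4}/4$, $\rho=\alpha/(24\Lambda)$ and $\mathcal C=\{c:\|h_c\|_2=1,\ |c|\le\rho\}$. On $\mathcal C$ we have $\|h_c\|_4\le2L$, so the Paley--Zygmund inequality gives $\E_x\min(|h_c|,1)\ge\alpha$. By symmetrization and contraction \cite{blm}, with independent random signs $\epsilon_i$,
\[
\E\sup_{c\in\mathcal C}\Big|\frac1{m'}\sum_i\min(|h_c(x_i)|,1)-\E_x\min(|h_c|,1)\Big|
\le4\,\E\sup_{|c|\le\rho}\Big|\frac1{m'}\sum_i\epsilon_ih_c(x_i)\Big|
\le4\rho\Lambda\sqrt{\frac{mn_1}{Mm'}}\le\frac\alpha4 .
\]
By the bounded differences inequality, the supremum on the left is at most $\alpha/2$ except with probability $\exp(-m\alpha^2/16)\lesssim m^{-15}$. In that case $m'^{-1}\sum_i|h_c(x_i)|\ge\alpha/2$ on $\mathcal C$. By homogeneity, every $c$ satisfies
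\[
\|h_c\|_2\le\max\Big\{\frac{|c|}\rho,\ \frac2\alpha\Big(\frac1{m'}\sum_ih_c(x_i)^2\Big)^{1/2}\Big\}.
\]
Inserting this in \eqref{s:hyp} proves the lemma.
\end{proof}

Now let $u$ be deterministic with $\nm u_6\le1$. By Minkowski's inequality, $|(u(z_i))_i|$ has $L^6$ norm at most $\sqrt2$, and $|(J_z(z_i))_i|$ has $L^{60}$ norm at most $\Lambda$. Lemma~\ref{lem:smooth} and H\"older's inequality give
\begin{equation}\label{s:mom}
\nm{e^S}_5\lesssim1,\qquad\sup_z\nm{\Gamma^S(\cdot,z)}_{20}\lesssim1 .
\end{equation}
By \eqref{s:ins}, $|r_j|\le|e^j(z_j)|$. For $i\ne j$, two applications of \eqref{s:ins} give $r_i-r_i^j=-r_jG^{ij}(z_i)\Gamma^{ij}(z_i,z_j)$. Deleted sites are independent of the remaining ones, so \eqref{s:mom} and H\"older's inequality yield
\begin{equation}\label{s:loo}
\|r_j\|_5\lesssim\nu_j^{-1/2},\qquad\nm{e-e^j}_2\lesssim\nu_j^{-1/2},\qquad\|\nabla_jr_i\|_4\le2\|r_i-r_i^j\|_4\lesssim(\nu_i\nu_j)^{-1/2}.
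\end{equation}

\subsection{A representation of the field}

Put $\rho_j=G^je^j$. This function does not depend on $z_j$, and $r_j=\rho_j(z_j)$.

\begin{lemma}\label{lem:rep}
Let $s$ be admissible and $\nm u_6\le1$. Put $\Delta=N^{-1/2}+\|s-s_*\|_\infty$ and $\xi_j=r_j\Gamma_s(\cdot,z_j)$. Then
\begin{equation}\label{s:rep}
\sup_z\|G^j(z)-s(z)\|_4\lesssim\Delta,\qquad\nm{\rho_j-se}_2\lesssim\Delta,\qquad\nm{e-\cR_su+\textstyle\sum_j\nabla_j\xi_j}_2\lesssim\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde s(z)=(1+\E\Gamma(z,z))^{-1}$. It is admissible because $\Gamma(z,z)\le\sum_jJ_z(z_j)^2$. We first prove \eqref{s:rep} with $\tilde s$ in place of $s_*$ in the definition of $\Delta$.

By \eqref{s:ins} and the symmetry of $|\Gamma^j|$, we have $|\Gamma(z,z)-\Gamma^j(z,z)|\le\Gamma^j(z_j,z)^2$. This has $L^4$ norm $O(1/\nu_j)$ by \eqref{s:mom}. The same bound follows for the $j$th Doob martingale difference $Y_j$ of $\Gamma(z,z)$. Burkholder's inequality, in the form $\|\sum_jY_j\|_4^2\le C\sum_j\|Y_j\|_4^2$, gives $\|\Gamma(z,z)-\E\Gamma(z,z)\|_4\lesssim N^{-1/2}$. This proves the first bound. The second follows from $\rho_j-se=(G^j-s)e^j+s(e^j-e)$, together with \eqref{s:mom} and \eqref{s:loo}.

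For the third, add $\cJ se$ to both sides of the definition of $e$ and apply $\cR_s$. This gives the first of the identities
\begin{equation}\label{s:mean}
e=\cR_su+\Gamma_s(se)-\sum_j\xi_j,\qquad\E_j\xi_j=\nu_j^{-1}\Gamma_s(\one_{\tau_j}\rho_j).
\end{equation}
The second holds because $r_j=\rho_j(z_j)$. Since $\sum_j\nu_j^{-1}\one_{\tau_j}=1$, the bound on $\rho_j-se$ and \eqref{s:op} give $\nm{\Gamma_s(se)-\sum_j\E_j\xi_j}_2\lesssim\Delta$. This is the third bound.

It remains to compare $\tilde s$ with $s_*$. Apply what we have proved to $s=\tilde s$ and $u=J_z$, rescaling by $\Lambda$. Taking expectations in the third bound gives $\|\E e-\cR_{\tilde s}J_z\|\lesssim N^{-1/2}$. Hence, uniformly in $z$,
\[
\frac1{\tilde s(z)}-1=\sum_j\E J_z(z_j)r_j=\sum_j\nu_j^{-1}\ip{J_z,\one_{\tau_j}\E\rho_j}=\ip{J_z,\tilde s\cR_{\tilde s}J_z}+O(N^{-1/2}).
\]
By \eqref{s:Q} and \eqref{s:stab}, $\|\tilde s-s_*\|_\infty\lesssim N^{-1/2}$.
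\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sm:main}

\subsection{A recursion on the order}

Consider the Hoeffding decomposition with respect to the sites. For a set $I$ of sites, let $\deg I\in\mathbb N^2$ count its neurons and its samples. Let $\Pi_\alpha$ project onto the components with $\deg I=\alpha$. Put $\iota_P=(1,0)$ and $\iota_D=(0,1)$. For bounded $g$ on $\mathcal Z$, define
\[
U_\alpha(g)=\int g\,s\,\E(\Pi_\alpha e)^2\,d\mu .
\]
Quantities with a negative index are zero. By \eqref{s:mom}, $\sum_\alpha|U_\alpha(g)|\lesssim\|g\|_\infty$.

\begin{proposition}\label{prop:rec}
In the setting of Lemma~\ref{lem:rep},
\[
\sum_\alpha\Big|U_\alpha(g)-\one_{\alpha=0}\ip{g,s(\cR_su)^2}-\sum_\tau U_{\alpha-\iota_\tau}(\one_\tau\cT_sg)\Big|\lesssim\Delta\|g\|_\infty .
\]
\end{proposition}

\begin{proof}
Let $\|g\|_\infty\le1$. We test the sequence against an arbitrary $\beta:\mathbb N^2\to[-1,1]$. Put
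\[
\cB=\sum_\alpha\beta(\alpha)\Pi_\alpha,\qquad[h,h']=\int g\,s\,\E[h\,\cB h']\,d\mu .
\]
This form is symmetric and satisfies $|[h,h']|\le2\nm h_2\nm{h'}_2$. The function $\cR_su$ is deterministic and each $\nabla_j\xi_j$ is centered. Lemma~\ref{lem:rep} therefore gives
\begin{equation}\label{s:exp}
\sum_\alpha\beta(\alpha)U_\alpha(g)=[e,e]=\beta(0)\ip{g,s(\cR_su)^2}+\sum_{i,j}[\nabla_i\xi_i,\nabla_j\xi_j]+O(\Delta).
\end{equation}

For a set $S$ of sites, let $\cB_S$ multiply the component indexed by $I$ by $\beta(\deg(I\cup S))$. It is a self-adjoint contraction that commutes with every $\E_i$. It agrees with $\cB$ on the range of $\prod_{i\in S}\nabla_i$. Its multiplier depends only on $I\setminus S$, so it acts only on the variables outside $S$. In particular it commutes with multiplication by functions of $(z_i)_{i\in S}$. Finally, let
\[
\mathsf k(z,z')=\ip{\Gamma_s(\cdot,z),\,gs\,\Gamma_s(\cdot,z')} .
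\]
By \eqref{s:op}, $|\mathsf k|\lesssim1$ and $\|\mathsf k(\cdot,z')\|=\|\Gamma_s^*(gs\,\Gamma_s(\cdot,z'))\|\lesssim1$. Each type has $\mu$-mass at least $N$, so $\|\mathsf k(z_i,z_j)\|_2\lesssim N^{-1/2}$ for $i\ne j$.

\emph{Terms with $i\ne j$.} The $\nabla_i$ are commuting orthogonal projections. We may thus move both onto one factor, replace $\cB$ by $\cB_{ij}$, and move $\nabla_j$ onto the other factor. Since $\nabla_j\xi_i=(\nabla_jr_i)\Gamma_s(\cdot,z_i)$, this gives
\[
[\nabla_i\xi_i,\nabla_j\xi_j]=\int gs\,\E[\nabla_j\xi_i\;\cB_{ij}\nabla_i\xi_j]\,d\mu=\E\big[\mathsf k(z_i,z_j)\,\nabla_jr_i\;\cB_{ij}\nabla_ir_j\big].
\]
Commute a factor $|\mathsf k|^{1/2}$ through $\cB_{ij}$ and apply Cauchy--Schwarz twice. By \eqref{s:loo}, the absolute value is at most
\[
\|\mathsf k(z_i,z_j)\|_2\,\|\nabla_jr_i\|_4\,\|\nabla_ir_j\|_4\lesssim N^{-1/2}(\nu_i\nu_j)^{-1}.
\]
As $\sum_i\nu_i^{-1}=2$, these terms sum to $O(N^{-1/2})$.

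\emph{Terms with $i=j$.} Here
\[
[\nabla_j\xi_j,\nabla_j\xi_j]=\int gs\,\big(\E[\xi_j\,\cB_j\xi_j]-\E[\E_j\xi_j\;\cB_j\E_j\xi_j]\big)\,d\mu .
\]
The second part is $O(\nu_j^{-2})$ by \eqref{s:mean}. Let $\tau=\tau_j$. On functions that do not depend on $z_j$, the operator $\cB_j$ equals $\cB^\tau:=\sum_\alpha\beta(\alpha+\iota_\tau)\Pi_\alpha$. Conditioning on $z_j=z$ shows that the first part is
\[
\nu_j^{-1}\int\one_\tau(z)\,\mathsf k(z,z)\,\E[\rho_j(z)\,\cB^\tau\rho_j(z)]\,\mu(dz).
\]
Replacing $\rho_j$ by $se$ costs $O(\Delta/\nu_j)$. Moreover $s(z)\mathsf k(z,z)=\cT_sg(z)$. The terms with $i=j$ therefore sum to
\[
\sum_\tau\sum_\alpha\beta(\alpha+\iota_\tau)\,U_\alpha(\one_\tau\cT_sg)+O(\Delta).
\]
Insert both estimates in \eqref{s:exp} and take the supremum over $\beta$.
\end{proof}

\subsection{Solving the recursion}

Take $s=s_*$. Set $g_0=\one_D/s$ and $g_\alpha=\sum_\tau\one_\tau\cT_sg_{\alpha-\iota_\tau}$ for $\alpha\ne0$. These are the Taylor coefficients of $(1-t\cT_s)^{-1}g_0$. Since $\cT_s$ preserves positivity and $\cT_s1=1-s$,
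\[
0\le g_\alpha\le\cT_s^{|\alpha|}g_0\le4\Lambda^2\big(1-(4\Lambda^2)^{-1}\big)^{|\alpha|},\qquad\text{so}\quad\sum_\alpha\|g_\alpha\|_\infty\lesssim1 .
\]
Apply Prop.~\ref{prop:rec} to each $g_{\alpha'}$, shift the resulting sequence by $\alpha'$, and sum over $\alpha'$. By linearity of $U$, all terms $U_{\alpha-\alpha'}(g_{\alpha'})$ with $\alpha'\ne0$ cancel. For every deterministic source $u$ we obtain
\begin{equation}\label{s:solved}
\sum_\alpha\Big|\E\|\one_D\Pi_\alpha e\|^2-\ip{g_\alpha,s(\cR_su)^2}\Big|\lesssim N^{-1/2}\nm u_6^2 .
\end{equation}

\subsection{Separating inputs from label noise}

Write $\hat y=\hat y_f+\hat y_\e$, where the two predictors are trained on the labels $f(x_i)$ and $\e_i$ respectively. The components with $l=0$ are those of $\hat y_f-f$. The components with $l=1$ are those of $\hat y_\e$.

For $u=f\one_D$ we have $\nm u_6^2\le mR^2$ and $\E\|\one_D\Pi_{(j,k)}e\|^2=mV_{jk0}$. So \eqref{s:solved} proves the theorem for $l=0$.

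For $u=\e\one_D$ we have $\cJ su=0$, and hence $\cR_su=u$. For $(j,k)\ne0$, it follows that $\ip{g_{(j,k)},s(\cR_su)^2}=mv_{jk1}$. Also $m^{-1}\E\|\one_D\Pi_{(j,k)}e\|^2$ is the variance of those components of $\hat y_\e$ that involve $j$ neurons and $k$ sample sites. For $(j,k)=0$, both that variance and $v_{001}$ vanish.

The number of sample sites in a component equals its number of inputs, unless it contains some $\e_i$ without $x_i$. Let $\Omega$ be the total variance of these exceptional components. Reindexing them changes the sequence by at most $2\Omega$ in $\ell^1$. It remains to show that $\Omega\lesssim\sigma_\e^2N^{-1/2}$.

By \eqref{s:ins}, the coefficient of $\e_i$ in $\hat y_\e$ is $G^i(z_i)\Gamma^i(\cdot,z_i)$, which involves no noise variable. The samples are exchangeable, so for any sample site $i$,
\[
\Omega=\sigma_\e^2\,\E\Big\|\one_D\int G^i(z)\Gamma^i(\cdot,z)\,\pi_D(dz)\Big\|^2 .
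\]
By \eqref{s:mom} and \eqref{s:rep}, replacing $G^i$ by $s$ changes the integral by $O(N^{-1/2})$ in $\nm\cdot_2$. The new integral is the field $e^i$ of the source
\[
u'=\int s(z)J_z\,\pi_D(dz)=m^{-1}\cJ(s\one_D).
\]
This source has $\nm{u'}_6\le\Lambda$ and $\|\cR_su'\|=m^{-1}\|\Gamma_s(s\one_D)\|\lesssim m^{-1/2}$. Summing \eqref{s:solved} over $\alpha$ gives $\E\|\one_De\|^2\lesssim N^{-1/2}$ for its field. By \eqref{s:loo} the same holds for $e^i$. This bounds $\Omega$ and proves Thm.~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:closed}}\label{sm:closed}

Take $s=1-d_1/\nu$, with values $s_P$ and $s_D$. Then \eqref{eq:kappa} reads $\lambda=\kappa mn_1s_Ds_P$. Since $d_1\le\tr\Sigma/\kappa$,
\begin{equation}\label{s:adm}
\frac1s-1=\frac{d_1}{\nu s}\le\frac{M\tr\Sigma}\lambda\le\Lambda^2 ,
\end{equation}
so $s$ is admissible.

Let $u$ be a function of $x$, extended by zero to the neurons. The two parts of $h=\cR_su$ solve
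\[
h_D+n_1s_P\lambda^{-1/2}\Phi^*h_P=u,\qquad h_P=ms_D\lambda^{-1/2}\Phi h_D .
\]
Thus $h_D=\kappa(\Sigma+\kappa)^{-1}u$, and
\begin{equation}\label{s:two}
\int\one_Dsh^2\,d\mu=ms_D\kappa^2\ip{u,(\Sigma+\kappa)^{-2}u}_{\pi_X},\qquad
\int\one_Psh^2\,d\mu=ms_D\kappa\ip{u,\Sigma(\Sigma+\kappa)^{-2}u}_{\pi_X}.
\end{equation}
For $u=J_w=\lambda^{-1/2}F(w,\cdot)$, this gives $\cT_s\one_D(w)=(\ell_1-\ell_2)(w)/n_1$ and $\cT_s\one_P(w)=\ell_2(w)/n_1$. The same computation applies with the types exchanged. Hence
\[
\cT_s\one_\tau=\frac{\ell_2\one_\tau+(\ell_1-\ell_2)(1-\one_\tau)}\nu,\qquad sQ_s=\cT_s1=\frac{\ell_1}\nu .
\]
It follows that $|1/s-1-Q_s|\le\delta/s$. By \eqref{s:stab}, $\Delta\lesssim N^{-1/2}+\delta$.

On the span of $\one_P$ and $\one_D$, define $\bar\cT\one_\tau=(a\one_\tau+b(1-\one_\tau))/\nu$. There $\|\cT_sg-\bar\cT g\|_\infty\le3\delta\|g\|_\infty$. So Prop.~\ref{prop:rec} holds on this span with $\bar\cT$ in place of $\cT_s$ and $N^{-1/2}+\delta$ in place of $\Delta$. The operator $\bar\cT$ preserves positivity and $\bar\cT1=1-s$. The recursion is therefore solved as in Sec.~\ref{sm:main}, and the bound on $\Omega$ is unchanged. This proves the stated error bound for the coefficients of \eqref{eq:main} formed with this $s$ and with $\bar\cT$.

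To evaluate that expression, write $(1-t\bar\cT)^{-1}\one_D=H_D\one_D+H_P\one_P$. Then
\[
H_D=1+\theta_X(aH_D+bH_P),\qquad H_P=\theta_P(bH_D+aH_P).
\]
By \eqref{s:two} with $u=f$, the expression equals
\begin{equation}\label{s:H}
(B+t_\e\sigma_\e^2)H_D+B'H_P-t_\e\sigma_\e^2 .
\end{equation}
Solving the two linear equations gives \eqref{eq:closed}.\qed

\paragraph{Remark.} The proof used only the following facts about the numbers $\kappa,d_1,d_2$: eqn.~\eqref{eq:kappa}, the inequalities $0\le d_2\le d_1$, admissibility of $1-d_1/\nu$, and $|\ell_i-d_i|\le\delta\nu$.

\section{The Gaussian model}\label{sm:gauss}

From here on, constants may depend on $\sigma$, $p$ and fixed degrees. Put $r_x=|x|/\sqrt{n_0}$ and $\hat x=x/|x|$. Let $\sigma_k(r)$ be the Hermite coefficients of $\sigma(r\,\cdot)$. Expanding $F$ by degree in $w$ gives $\Sigma=\sum_k\Sigma_k$, with positive semidefinite kernels
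\[
\Sigma_k(x,x')=\sigma_k(r_x)\sigma_k(r_{x'})(\hat x^\top\hat x')^k .
\]
By Cauchy--Schwarz, $|\Sigma_{>L}(x,x')|\le\|F(\cdot,x)\|_2\|F(\cdot,x')\|_2|\hat x^\top\hat x'|^{L+1}$. Radii and directions are independent, so
\begin{equation}\label{s:tail}
\|\Sigma_{>L}\|_{\rm HS}^2=O(n_0^{-L-1}),\qquad\tr\Sigma_{>L}\to\sum_{k>L}\sigma_k^2 .
\end{equation}

\subsection{Proof of Corollary~\ref{cor:gauss}}

Call a quantity \emph{negligible} if it is $O(n_0^{-k})$ for every $k$. Let $\varpi(x)=x$ if $|r_x-1|\le n_0^{-1/2}\log n_0$, and $\varpi(x)=\sqrt{n_0}\,\hat x$ otherwise. The probability that $\varpi(x)\ne x$ is negligible. Set $F'(w,x)=F(\varpi(w),\varpi(x))$. Then $\|F-F'\|_2$ and $\sup_x\|F'(\cdot,x)-F(\cdot,\varpi(x))\|_2$ are negligible. Both feature maps are symmetric in their arguments, so it suffices to check each hypothesis for one type.

\emph{Assumption~\ref{ass}.} The radii of $\varpi(w)$ and $\varpi(x)$ are at most $2\sqrt{n_0}$, so $\sup_x\|F'(\cdot,x)\|_{60}=O(1)$. Let $\mathcal H$ be the polynomials in $w$ of degree at most $L=\lceil120p\rceil$. Gaussian hypercontractivity \cite{odonnell} states that $\|h\|_{60}\le59^{L/2}\|h\|_2$ on $\mathcal H$. For $h\perp\mathcal H$ of unit norm, \eqref{s:tail} gives
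\[
\|\Phi^*h\|_2\le\|\Sigma_{>L}\|_{\rm op}^{1/2}=O(n_0^{-(L+1)/4})=O(M^{-30}).
\]
Passing to $F'$ adds a negligible amount. So $F'$ satisfies Assumption~\ref{ass} with $\Lambda=O(\sqrt{1+M/\lambda})$. We enlarge $\Lambda$ by a constant factor so that \eqref{s:adm} holds for the original $\Sigma$.

\emph{Leverages.} Keep the numbers $\kappa,d_1,d_2$ of the original map $F$. The quantity $\ell_i(x)/m$ is a quadratic form in $F(\cdot,x)$ whose operator has norm at most $1/(\kappa m)\le M/\lambda$. By rotation invariance, $\ell_i(\sqrt{n_0}\,\hat x)$ is constant. The condition on $\sigma$ gives
\[
\frac{|\ell_i(x)-\ell_i(\sqrt{n_0}\,\hat x)|}m=O\Big(\frac M\lambda\,|r_x-1|\,(1+r_x)^{O(1)}\Big).
\]
Averaging over $x$ compares the constant with $d_i$. Therefore $\sup_x|\ell_i(\varpi(x))-d_i|/m=O((M/\lambda)n_0^{-1/2}\log n_0)$.

By the resolvent identity and $1/\kappa\le M^2/\lambda$, the leverages of $F'$ at this $\kappa$ differ from $\ell_i\circ\varpi$ by a negligible amount times a fixed power of $1+M/\lambda$. The same holds for $B$ and $B'$, with a factor $R^2$. The remark in Sec.~\ref{sm:closed} now gives the claimed bound for the terms $V'_{jkl}$ of the predictor $\hat y'$ built from $F'$.

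\emph{Removing the truncation.} The predictors $\hat y$ and $\hat y'$ agree unless $\varpi$ moves a neuron, a training input or the test point. This event has negligible probability. For both predictors, $\lambda|c|^2\le\sum_iy_i^2$, so both have $L^4$ norm $O(RM/\sqrt\lambda)$. Hence $\|\hat y-\hat y'\|_2$ is negligible times $R\sqrt{M/\lambda}$. By orthogonality and Cauchy--Schwarz,
\[
\sum_{j,k,l}|V_{jkl}-V'_{jkl}|\le\|\hat y-\hat y'\|_2\big(\|\hat y-f\|_2+\|\hat y'-f\|_2\big),
\]
which is within the claimed bound.\qed

\paragraph{Mixtures.} Let $\sigma$ be bounded and measurable, let $w\sim\mathcal N(0,I_{n_0})$, and let $M\le n_0^p$. Draw $x$ from a finite mixture of centered Gaussians with fixed weights and with covariance eigenvalues in a fixed compact subset of $(0,\infty)$. Then Assumption~\ref{ass} holds with $\Lambda=O(\sqrt{1+M/\lambda})$, so Thm.~\ref{thm:main} applies. Part (a) is immediate. For (b), include the component label in $x$, which leaves $V_{jkl}$ unchanged. Use polynomials of degree at most $L=\lceil120p\rceil$, in $w$ and on each component. As above, each tail kernel is bounded by $\|\sigma\|_\infty^2$ times the $(L+1)$st power of the absolute correlation of two preactivations. That correlation is $O(n_0^{-1/2})$ in every $L^k$.

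\subsection{Proof of Corollary~\ref{cor:limit}}

Eqn.~\eqref{eq:kappa} gives $\kappa\ge\gamma/m$. If $\kappa\ge2\tr\Sigma/N$, then $d_1\le N/2$ and so $\kappa\le4\gamma/m$. Hence $\kappa\asymp1/N_q$. Pass to a subsequence along which $N_q\kappa\to\bar\kappa$, and define $\vartheta$ and $\bar d$ from this limit.

The projection onto spherical harmonics of degree $q$ has kernel $N_qP_q(\hat x^\top\hat x')$, where the Gegenbauer polynomial $P_q$ has leading coefficient $1+o(1)$. Let $\mathsf P$ project onto the functions $\sigma_q(r_x)Y(\hat x)$ with $Y$ such a harmonic. Then
\[
\Sigma_{\le q}=\frac{\zeta+o(1)}{N_q}\,\mathsf P+\Sigma',\qquad\Sigma'\succeq0,\quad\Sigma'\mathsf P=0,\quad\operatorname{rank}\Sigma'=O(n_0^{q-1}).
\]
With $h(t)=t/(t+\kappa)$, the resolvent identity reads
\[
\mathsf E:=h(\Sigma)-h(\Sigma_{\le q})=(1-h(\Sigma_{\le q}))\,\frac{\Sigma_{>q}}\kappa\,(1-h(\Sigma)).
\]
By \eqref{s:tail}, $\|\Sigma_{>q}/\kappa\|_{\rm HS}^2=o(N_q)$, and hence $\|\mathsf E\|_{\rm HS}^2=o(N_q)$. Both $h(\Sigma_{\le q})$ and $h(\Sigma)$ have squared Hilbert--Schmidt norm $O(N_q)$. Expanding the product gives $\tr\mathsf E=\tr\Sigma_{>q}/\kappa+o(N_q)$. Therefore $d_1/N_q\to\bar d$ and $d_2/N_q\to\vartheta^2$. The limit of \eqref{eq:kappa} is the stated equation for $\bar\kappa$. Its solution is unique by monotonicity, so the whole sequence converges.

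The operator $\mathsf E$ commutes with rotations, and the range of $\mathsf P$ is irreducible of dimension $N_q$. By Schur's lemma, $\|\mathsf E\mathsf P\|_{\rm op}^2\le\|\mathsf E\|_{\rm HS}^2/N_q\to0$. The target is within $o(1)$ of the range of $\mathsf P$ in $L^2$, so $h(\Sigma)f=\vartheta f+o(1)$. This gives the limits of $B=\|(1-h(\Sigma))f\|_2^2$ and $B'=\ip{h(\Sigma)f,(1-h(\Sigma))f}$. By \eqref{s:adm} and \eqref{s:H}, the coefficients $\bar v_{jkl}$ decay geometrically in $j+k$, uniformly in $n_0$. They thus converge in $\ell^1$. Hypercontractivity bounds $R$, and Corollary~\ref{cor:gauss} proves the convergence of $(V_{jkl})$.

For the comparison with \cite{ap}, put
\[
\tau_1=\frac{1-\phi\bar d}\gamma=\frac\phi{\bar\kappa(1-\psi\bar d)},\qquad\tau_2=(1-\vartheta)\tau_1 .
\]
Substitution shows that these solve the equations of \cite[Lemma~1]{ap}. The derivatives of $1-\vartheta$, $\bar d$, $\log\tau_1$ and $\log\gamma$ with respect to $\log\bar\kappa$ are, in this order,
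\[
B',\qquad-b,\qquad-\frac{1-\psi a}{1-\psi\bar d},\qquad\frac{(1-\phi a)(1-\psi a)-\phi\psi b^2}{(1-\phi\bar d)(1-\psi\bar d)} .
\]
Writing $\tau_i'=d\tau_i/d\gamma$, we obtain
\begin{align*}
\bar v(0,0,t_\e)&=\frac{\tau_2^2}{\tau_1^2},&\bar v(0,1,t_\e)&=B+(B+t_\e\sigma_\e^2)\frac{\phi\vartheta^2}{1-\phi\vartheta^2},\\
\bar v(1,0,t_\e)&=\frac{\tau_2'}{\tau_1'},&\bar v(1,1,t_\e)&=-\frac{\tau_2'}{\tau_1^2}+t_\e\sigma_\e^2\Big(-\frac{\tau_1'}{\tau_1^2}-1\Big).
\end{align*}
Inclusion--exclusion turns these values into the formulas of \cite[Thm.~1]{ap}.\qed

\section{Proofs of Corollaries~\ref{cor:flat} and~\ref{cor:peak}}

\subsection{Each order is bounded}

Set $t_P=t_X$ and $t_\e=1$ in \eqref{s:H}. The coefficients of order $r$ in $H_D$ and $H_P$ are the two values of $\bar\cT^r\one_D$. They lie in $[0,1]$ because $\bar\cT$ preserves positivity and $\bar\cT1\le1$. The coefficient of order $r$ in $\bar v$ is thus at most $B+\sigma_\e^2+B'=A$.\qed

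\subsection{Behavior near the interpolation threshold}

We first show that $\kappa\asymp1/m$ and $b\asymp m$. Let $\mathsf Q$ be the spectral projection of $\Sigma$ onto $(\kappa,\infty)$. Its rank is at most $2d_1\le2m$. Fix an integer $L\ge2p$. Since $\sigma$ is not a polynomial, \eqref{s:tail} gives a constant $c_0>0$ such that, for large $n_0$,
\[
\tr\Sigma(1-\mathsf Q)\ge\tr\Sigma_{>L}(1-\mathsf Q)\ge\tr\Sigma_{>L}-2m\|\Sigma_{>L}\|_{\rm op}\ge c_0 .
\]
Consequently $m\ge b=\kappa\tr\Sigma(\Sigma+\kappa)^{-2}\ge c_0/(4\kappa)$. Now
\[
s_Ds_P=\frac\gamma{\kappa m}\to0,\qquad|s_D-s_P|=\frac{d_1}m\Big|1-\frac m{n_1}\Big|\to0 .
\]
So $s_D,s_P\to0$ and $d_1\sim m$. It follows that $\kappa\le\tr\Sigma/d_1=O(1/m)$ and $b\asymp m$. The identity $\omega^2=(s_D-s_P)^2+4s_Ds_P$ gives the order of $\omega$.

Put $p_X=1-d_1\theta_X=s_D+(1-s_D)(1-t_X)$ and $p_P=1-d_1\theta_P=s_P+(1-s_P)(1-t_P)$. Since $a=d_1-b$, eqn.~\eqref{eq:closed} becomes
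\[
\bar v(t_P,t_X,1)+\sigma_\e^2=\frac{A\,b\theta_P+(B+\sigma_\e^2)p_P}{b\theta_Xp_P+b\theta_Pp_X+p_Xp_P}.
\]
As $t_P,t_X\to1$, we have $p_X,p_P\to0$, while $b\theta_X\sim b\theta_P$ stays bounded away from zero. The right side is then asymptotic to $A/(p_X+p_P)$, which tends to infinity. Also $p_X+p_P\sim\omega+(1-t_P)+(1-t_X)$. Finally $M/\lambda=O(n_0^c)$, so the error in Corollary~\ref{cor:gauss} tends to zero if $c$ is small enough in terms of $p$. This proves \eqref{eq:peak}.

Take $t_P=\exp(-\omega\alpha_P)$ and $t_X=\exp(-\omega\alpha_X)$ with fixed $\alpha_P,\alpha_X\ge0$. Then \eqref{eq:peak} gives
\[
\frac{V(t_P,t_X,1)}{V(1,1,1)}\to\frac1{1+\alpha_P+\alpha_X}.
\]
The left side is the Laplace transform of $(\omega j,\omega k)$, and the right side is that of $(\xi,\xi)$. The continuity theorem for Laplace transforms completes the proof.\qed

\end{document}
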